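# Polynomial Regret for Control of Unknown Piecewise Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized smoothing makes piecewise affine (PWA) systems predictable online. Block, Simchowitz and Tedrake, who proved this, asked whether it also allows low regret for control. We show that it does, provided the learner may excite the system at polynomially larger amplitude than the policies it competes with. We give oracle-efficient algorithms with regret $\tilde O(T^{2/3})$ against the best bounded feedback policy, when the regions are unknown and the dynamics are discontinuous. For strict-feedback systems with a fixed number of stages, including fully actuated mechanisms, the regret is polynomial in the dimension and in the number of contacts, although there are exponentially many modes. For a fixed number of modes, we cover every system that is controllable in a fixed number of steps along each mode sequence. Neither result requires stability, separated modes or large regions. Lower bounds show that the extra amplitude is necessary and that no bound polynomial in the dimension has a smaller exponent of $T$. The main tool is an extrapolation inequality for sums of low-dimensional functions.

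## 1 Introduction

A robot that learns to move through contact must find out both how each contact acts and where it begins. Piecewise affine models express this problem: the state space is divided into unknown polyhedra, each with its own unknown affine dynamics.

Block, Simchowitz and Tedrake [2023] showed that a small amount of *directionally smooth* noise allows oracle-efficient prediction of such systems with sublinear regret. Their guarantee concerns the trajectories that are actually run. It says nothing about a better policy that passes through a region the learner has never seen, and control is the first open problem they list. Later work treats smoothed planning with full information [Block, Rakhlin and Simchowitz, 2023], agnostic smoothed prediction [Voitovych et al., 2026], and identification with observed modes [Wang and Tyagi, 2026]. None of these has to search for regions.

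Results on learning nonlinear control do not fill the gap. Kakade et al. [2020] and Mania et al. [2022] assume a known feature map, which here amounts to knowing the regions. With unknown regions, even one ReLU on the unit ball needs exponentially many trials, which led Dong et al. [2021] to aim for local optima. The closest positive result we know is due to Huang et al. [2021]. They use a generative model to sample two-layer networks at Gaussian points, and recover the weights under rank conditions.

**Contributions.** We consider dynamics that are a sum of $k$ PWA terms ("contacts") with $K$ modes each, so there may be $K^k$ modes in all. Let $\kappa$ be the number of steps the inputs need to reach the whole state. For fixed $K$ and $\kappa$, we learn one model that is $\epsilon$-accurate for *all bounded feedback policies at once*, using $\mathrm{poly}\cdot\tilde O(\epsilon^{-2})$ episodes. This yields regret $\tilde O(T^{2/3})$ under Gaussian smoothing in two cases:

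- strict-feedback systems with any number of contacts (Theorem 2);
- arbitrary systems with $K$ modes that are controllable along each mode sequence (Theorem 3).

To our knowledge, these are the first regret bounds polynomial in the dimension for globally optimal control of PWA systems with unknown regions. Theorem 4 extends the first case to general directionally smooth noise, for open-loop plans and non-expansive pieces. Proposition 1 shows that smoothing alone is not enough, and that the problem is exponentially hard in $K$ and in $\kappa$.

**Key challenges.** Wide random inputs almost never bring a high-dimensional state into the small ball where good policies operate, so the density ratio between the two distributions is exponential. Recovering the parameters is not an option, since contacts may nearly coincide or cancel. Without strict-feedback structure, some regions can also be reached only by long and precise maneuvers.

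**Our techniques.** The squared error between two models is a sum of polynomially many functions, each depending on $O(K)$ directions. After smoothing, it is close to a translation-invariant space of polynomial dimension. In such a space, the value at one point is controlled by an average over distant points. For general controllable systems, we show that after $\kappa$ wide inputs the past matters only through $\kappa K$ numbers, so it suffices to plan for a grid of their values.

## 2 Setting

Write $x=(z,u)\in\mathbb R^{d}$ for a state $z\in\mathbb R^{d_z}$ and an input $u\in\mathbb R^{d_u}$, and let $\bar x=(x,1)$. A *$K$-mode map* is
$$x\mapsto\Theta_{g(x)}\bar x,\qquad g(x)=\arg\max_{i\in[K]}\langle w_i,\bar x\rangle,$$
with ties going to the smallest index. Let $\mathcal F_k$ be the set of sums of $k$ such maps with all $\|\Theta_i\|_{\rm F}\le R$. The case $k=1$ covers the model of Block, Simchowitz and Tedrake [2023].

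For example, a spring-damper contact is a $2$-mode map. Regularized planar friction clips a velocity $v$ to $[-c_+,c_+]$, and equals $\max(0,v,v+c)-\max(0,v,c)$. It is therefore a sum of two $3$-mode maps.

An episode of the unknown system $f^\star\in\mathcal F_k$ runs for $h=1,\dots,H$:
$$z_1=e_0,\qquad u_h=a_h+\xi_h,\qquad z_{h+1}=f^\star(z_h,u_h)+e_h.$$
The learner chooses the commands $a_h$ and observes all states and inputs, but not the modes. Except in Section 3.2, the $e_h$ and $\xi_h$ are independent $\mathcal N(0,\sigma^2I)$ vectors.

Let $\Pi$ be the set of history-dependent policies with $\|a_h\|\le B$. The *workspace* is $\{\|x\|\le B\}$. Let $\tau$ be the first step outside it, or $H$ if there is none. A *cost* is any measurable $[0,1]$-valued function of $(x_1,\dots,x_\tau)$. Write $P_f^\pi$ for the law of this stopped trajectory under dynamics $f$.

Before episode $t$, an arbitrary cost $c_t$ is revealed and the learner picks a policy $\pi_t$. This policy **need not lie in $\Pi$**, and observations continue after $\tau$. Define
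$$\mathrm{Reg}_T=\sum_{t=1}^T\Big(\mathbb E^{\pi_t}_{f^\star}c_t-\inf_{\pi\in\Pi}\mathbb E^{\pi}_{f^\star}c_t\Big),\qquad \mathrm{Err}(f)=\sup_{\pi\in\Pi}\mathrm{TV}(P^\pi_f,P^\pi_{f^\star}).$$

**Assumption 1 (Oracles).** $\mathsf{Erm}$ returns a least-squares fit to recorded transitions within the model class. $\mathsf{Plan}(f,c)$ returns a policy in $\Pi$ that is optimal for a given model $f$ and cost $c$.

**Further assumptions.** Each upper bound uses one of the following two conditions. Throughout, $\sigma\le1\le B,R,\Gamma$ and $1\le\kappa<H$.

**Assumption 2 (Strict feedback).** In some orthonormal basis, unknown to the learner, the state splits into blocks $(z^1,\dots,z^\kappa)$. With $z^0=u$, block $i$ of $f^\star$ is
$$\mathbf G_iz^{i-1}+\varphi_i(z^i,\dots,z^\kappa),\qquad \mathbf G_i\mathbf G_i^\top\succeq\Gamma^{-2}I.$$

An Euler-discretized, fully actuated mechanism with constant inertia and state-dependent contact forces has $\kappa=2$. Its blocks are velocity and position.

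**Assumption 3 (Controllability).** For every sequence $s$ of $\kappa$ modes and every $\delta_0$, there are inputs $v=(v_0,\dots,v_{\kappa-1})$ with $\|v\|\le\Gamma\|\delta_0\|$ that drive $\delta_{l+1}=\mathbf A_{s_l}\delta_l+\mathbf B_{s_l}v_l$ to $\delta_\kappa=0$. Here $\mathbf A_i$ and $\mathbf B_i$ are the state and input matrices of mode $i$.

Assumption 3 places no condition on the regions, and the inputs $v$ need not produce the sequence $s$.

**Limits of smoothing.** The next result, proved in Appendix B, explains the form of our guarantees.

**Proposition 1.** *There is $c>0$ such that, for all large $n$, every learner incurs the following expected regret on some system with $d,H,B,R,\Gamma,1/\sigma\le\mathrm{poly}(n)$.*

1. *Let $k=\kappa=1$, $K=2$ and $d_u=n$, with Assumptions 2 and 3. If the learner's commands have norm at most $\lambda B$, where $\lambda\ge1$, the regret is at least $cT$ for $T\le c\,e^{cn/\lambda^2}$.*
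2. *In the same class with unrestricted commands, the regret is at least $cT^{2/3}$ for $T\le e^{cn}$.*
3. *With unrestricted commands, the regret is at least $T/2$ for $T\le e^{cn}$ in each of these classes:*
   - *(i) $k=\kappa=1$ and $K=2n+1$, with Assumptions 2 and 3;*
   - *(ii) $k=1$, $K=3$ and $\kappa=n$, with Assumption 3;*
   - *(iii) $k=n+1$, $K=2$ and $\kappa=1$, with Assumption 3.*

## 3 Algorithms and Guarantees

For a target accuracy $\epsilon\in(0,1]$ and a large absolute constant $C_0$, set
$$\Lambda=C_0\,dkKHBR\Gamma\,\sigma^{-1}\log(3/\epsilon).$$
The letter $C$ denotes an absolute constant. The first algorithm uses rapidly growing inputs, as Chen and Hazan [2021] do for linear systems.

> **Algorithm 1.**
> 1. In each of $n$ episodes, apply independent inputs $u_h\sim\mathcal N(0,L_h^2I)$ for $h\le\kappa+1$, where $L_h=\Lambda^{9\kappa h}$. Record $(x_{\kappa+1},z_{\kappa+2})$.
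> 2. Return the $\mathsf{Erm}$ fit $\hat f\in\mathcal F_k$.

**Theorem 2 (Many contacts).** *Under Assumptions 1 and 2, Algorithm 1 with $n=\lceil\Lambda^{C\kappa^2K}\epsilon^{-2}\rceil$ satisfies $\mathbb E\,\mathrm{Err}(\hat f)\le\epsilon$. Taking $\epsilon=T^{-1/3}$ and playing $\mathsf{Plan}(\hat f,c_t)$ afterwards gives*
$$\mathbb E\,\mathrm{Reg}_T\le\Lambda^{O(\kappa^2K)}\,T^{2/3}.$$

The exponent does not depend on $k$. The bound also involves no rank or conditioning of the contact directions, and $k$ may exceed $d$.

### 3.1 Regret for General Controllable Systems

Let $k=1$, and let $\mathcal F'$ consist of the members of $\mathcal F_1$ that satisfy Assumption 3. Fix $f\in\mathcal F'$. Let $W$ have orthonormal rows spanning the linear parts of its $K$ scores.

For $s\in[K]^\kappa$, the minimum-norm inputs in Assumption 3 depend linearly on $\delta_0$. They define a linear map
$$\Phi_s\delta_0=\big(W(\delta_l,v_l)\big)_{l<\kappa}$$
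with at most $\kappa K$ coordinates. The *$s$-cells* of $f$ are the preimages under $\Phi_s$, within $\{\|y\|\le\Lambda\}$, of the cubes of a grid of side $\Lambda^{-6}$. Since $\|(\delta_l,v_l)\|\le\Lambda^\kappa\|\delta_0\|$, there are $\Lambda^{O(\kappa^2K)}$ cells.

Write $h'=\max(1,h-\kappa)$. Let $y_h=f(x_{h-1})$ be the mean of $z_h$ given the past, with $y_1=0$. A *target* of $f$ is a triple $\iota=(h,s,\mathcal C)$ with $h\in[H]$ and $s\in[K]^{h-h'}$. Here $\mathcal C$ is an $s$-cell if $h>\kappa$, and $\mathcal C=\{0\}$ otherwise. Put
$$p_f^\pi(\iota)=P_f^\pi\big(h'\le\tau,\ y_{h'}\in\mathcal C\big).$$

The *probe* $\pi[h]$ follows $\pi$ before step $h'$, and is abandoned if it leaves the workspace during that time. Otherwise it applies independent $\mathcal N(0,L^2I)$ inputs at steps $h',\dots,h$, where $L=\Lambda^6$, and records $(x_h,z_{h+1})$.

> **Algorithm 2.** For $m=1,\dots,n$:
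> 1. Let $f_m\in\mathcal F'$ be the $\mathsf{Erm}$ fit to all records so far.
> 2. For each target $\iota$ of $f_m$, use $\mathsf{Plan}$ to maximize $p^\pi_{f_m}(\iota)$. Call the resulting list of policies $\Psi_m$.
> 3. Run $\pi[h]$ once for every $\pi\in\Psi_m$ and $h\in[H]$.
>
> Return $\hat f=f_m$ for a uniformly random $m$.

**Theorem 3 (Controllable systems).** *Let $k=1$. Under Assumptions 1 and 3, Algorithm 2 achieves $\mathbb E\,\mathrm{Err}(\hat f)\le\epsilon$ with $\Lambda^{O(\kappa^2K)}\epsilon^{-2}$ episodes and oracle calls. Planning in $\hat f$ afterwards gives $\mathbb E\,\mathrm{Reg}_T\le\Lambda^{O(\kappa^2K)}T^{2/3}$.*

By Proposition 1(3)(iii), Theorem 3 has no version that is polynomial in $k$.

### 3.2 Guarantees under Directional Smoothness

A random vector $e$ is $\sigma$-directionally smooth if $\mathbb P(|\langle w,e\rangle-b|\le t)\le t/\sigma$ for all unit $w$, all $b$ and all $t>0$. For such noise we adopt the open-loop, non-expansive setting that Block, Simchowitz and Tedrake [2023] use for simulation.

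**Theorem 4.** *Let Assumptions 1 and 2 hold, and let every affine piece of $f^\star$ be non-expansive in the state. Let the $e_h$ and $\xi_h$ be independent, centered and $\sigma$-directionally smooth, with known laws and norm at most $1$.*

*After $(\Lambda/\epsilon)^{O(\kappa^2K)}$ episodes, a retuned Algorithm 1 returns, with probability at least $1-\epsilon$, a model with the following property. For every fixed command sequence, the true and simulated trajectories driven by the same noise satisfy $\max_{h\le\tau}\|x_h-\hat x_h\|\le\epsilon$ with probability at least $1-\epsilon$.*

*Consequently, for costs that are $1$-Lipschitz in this distance, the expected regret against any known set of open-loop plans that stay in the workspace is $O(\Lambda T^{1-1/(C\kappa^2K)})$, with $\Lambda$ evaluated at $\epsilon=1/T$.*

## 4 Analysis

This section proves the extrapolation inequality and outlines how it is used. The remaining proofs are in the appendices.

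### 4.1 Extrapolation

**Theorem 5.** *Let $Q=\sum_{j=1}^NQ_j$, where $Q_j(x)$ depends only on an orthogonal projection $P_jx$ of rank at most $r$. Let $\xi$ be standard Gaussian, and suppose $\mathbb E\,Q_j(a+\sigma\xi)^2\le M^2$ for all $j$. Let $Y,Y'$ be i.i.d. and independent of $\xi$, with $\|P_jY\|\le L$ for all $j$. Then for every integer $D\ge50L^2/\sigma^2$,*
$$|\mathbb E\,Q(a+\sigma\xi)|\le N(D+1)^r\Big(\mathbb E\,|Q(a+\sigma\xi+Y-Y')|+NM2^{-D}\Big).$$

A density ratio on the joint span of the projections can be exponential in $Nr$. Here the leading factor is linear in $N$, whatever cancellation occurs among the terms.

The proof uses a multivariate $L^1$ form of an idea familiar from shift-invariant spaces and Fourier-sparse signals [Borwein and Erdélyi, 2006; Chen and Price, 2019].

**Lemma 4.1.** *Let $V$ be a finite-dimensional, translation-invariant space of continuous functions that are integrable for the law of $Y$. Let $Y'$ be an independent copy of $Y$. Every $p\in V$ satisfies*
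$$|p(0)|\le\dim V\cdot\mathbb E|p(Y-Y')|.$$

*Proof.* Restrict $V$ to the support of $Y$, where $q\mapsto\mathbb E|q(Y)|$ is a norm. Auerbach's lemma gives a basis $(\phi_i)$ of unit vectors whose coordinate functionals have norm one. Put $S=\sum_i|\phi_i|$. Then $\mathbb E\,S(Y)\le\dim V$, and $|q(y)|\le S(y)\,\mathbb E|q(Y)|$ for all $q\in V$ and all $y$ in the support.

Taking $q=p(\cdot-y)$ gives $|p(0)|\le S(y)\,\mathbb E|p(Y-y)|$. Now take square roots, average over $y=Y'$, and apply Cauchy–Schwarz. ∎

*Proof of Theorem 5.* Let $\bar Q_j(y)=\mathbb E\,Q_j(a+y+\sigma\xi)$ and $v=P_jy/\sigma$. A Gaussian change of measure gives
$$\bar Q_j(y)=\mathbb E\big[Q_j(a+\sigma\xi)\,e^{\langle v,\xi\rangle-\|v\|^2/2}\big].$$
In the Hermite expansion of the exponential, term $i$ is a homogeneous polynomial of degree $i$ in $v$, with $L^2$ norm $\|v\|^i/\sqrt{i!}$. If $\|P_jy\|\le2L$ and $i>D$, this norm is at most $(4e/50)^{i/2}\le2^{-i}$.

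Truncating the expansion therefore gives a polynomial $p_j$ of degree at most $D$ in $P_jy$. It satisfies $p_j(0)=\bar Q_j(0)$, and $|p_j(y)-\bar Q_j(y)|\le M2^{-D}$ whenever $\|P_jy\|\le2L$.

The space of all sums $\sum_jq_j(P_jy)$ with $\deg q_j\le D$ is translation invariant and has dimension at most $N(D+1)^r$. Apply Lemma 4.1 to $p=\sum_jp_j$. By Jensen's inequality,
$$\mathbb E|p(Y-Y')|\le\mathbb E|Q(a+\sigma\xi+Y-Y')|+NM2^{-D}.\qquad∎$$

### 4.2 From Extrapolation to Control

For Theorem 2, we take $Q=\|\hat f-f^\star\|^2$. The growing inputs make the recorded covariate dominate a wide Gaussian, and least squares makes $Q$ small under that Gaussian. Theorem 5 then makes $Q$ small under every smoothed policy in the workspace (Appendix D).

For Theorem 3, the state need not be close to Gaussian, so we treat each mode sequence in a window of length $\kappa$ separately. A probe exposes any error that a policy could meet from the same cell. The cells of the fitted model tell the learner where to go, and the cells of the true system bound how often the fit can be wrong (Appendix E). Planning a cover in a fitted model follows Agarwal et al. [2020], and the final counting step follows Xie et al. [2023].

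## 5 Discussion

Smoothing combined with wide excitation permits globally near-optimal control of unknown PWA systems. The guarantee requires the PWA model to hold well outside the workspace, and Proposition 1 shows that some such excitation cannot be avoided. Our algorithms are efficient only relative to their oracles. Several questions remain.

- Our upper bounds have exponent $O(\kappa^2K)$, while the lower bounds give $\Omega(\kappa+K)$. What is the right joint dependence?
- Does a fixed separation between modes allow $\sqrt T$ regret?
- Which physical assumptions make exploration tractable when objects can be moved only through contact?

# Part I: General Tools

## A Notation and Basic Facts

Put $\zeta=e^{-\Lambda^4}$ and $\ell_f(x)=\min\{1,\|f(x)-f^\star(x)\|^2\}$. We write
$$a\lesssim b\quad\text{for}\quad a\le\Lambda^{O(\kappa^2K)}(b+\zeta).$$
The implicit constants are absolute and do not depend on $C_0$. Thus, for large $C_0$, each factor $\Lambda^{O(\kappa^2K)}$ that occurs is at most $\zeta^{-1/4}$, and so is $\epsilon^{-2}$. Note also that $\|f(x)\|\le kR\|\bar x\|$ for $f\in\mathcal F_k$, so $\|f(x)\|\le\Lambda$ on the workspace.

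**(F1) Truncation.** A standard Gaussian $g$ of dimension at most $\Lambda$ has $\mathbb P(\|g\|>\Lambda^3)\le\zeta^2$. Suppose a random vector $F$ satisfies $\|F\|\le\Lambda^{O(\kappa^2)}(1+\|g\|)$. Splitting on this event and using Cauchy–Schwarz gives $\mathbb E\|F\|^2\lesssim\mathbb E\min\{1,\|F\|^2\}$.

**(F2) Shifts.** If $\rho=\|\Sigma^{-1/2}(m-m')\|\le\Lambda^{-3}$ and $0\le\psi\le1$, then
$$\mathbb E_{\mathcal N(m,\Sigma)}\psi\le2\,\mathbb E_{\mathcal N(m',\Sigma)}\psi+\zeta.$$
Indeed, under the first law the log-likelihood ratio is $\mathcal N(\rho^2/2,\rho^2)$. It exceeds $\log2$ with probability at most $\zeta$.

**(F3) Simulation.** The KL divergence between the transition laws of $f$ and $f^\star$ at $x$ is $\|f(x)-f^\star(x)\|^2/2\sigma^2$. On the workspace this is at most $\Lambda^2\ell_f(x)$. For either choice $f^\circ\in\{f,f^\star\}$, the chain rule and Pinsker's inequality give
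$$\mathrm{Err}(f)^2\le\Lambda^2\sup_{\pi\in\Pi}\sum_h\mathbb E^\pi_{f^\circ}[\ell_f(x_h);\,h<\tau].$$

**(F4) Regret.** Planning in $\hat f$ loses at most $2\,\mathrm{Err}(\hat f)$ per episode, for every cost. Hence $n$ exploration episodes followed by planning give expected regret at most $n+2T\,\mathbb E\,\mathrm{Err}(\hat f)$. The regret bounds in Theorems 2 and 3 therefore follow from their accuracy bounds.

## B Lower Bounds

Throughout, $\sigma=n^{-3}$.

**Parts 1 and 2.** We combine the hidden cap of Dong et al. [2021] with the costly exploration argument of Hao et al. [2020]. Let $d_z=d_u=n$, $B=2$ and $H=3$. For a uniformly random unit vector $w$ and $\theta\in(0,1]$, set
$$f_0(z,u)=u,\qquad f_w(z,u)=u+\theta\sigma\,\mathbf 1\{\langle w,z\rangle>1/2\}\,(1,0,\dots,0).$$
These systems satisfy Assumptions 2 and 3.

Call an episode *wild* if $\tau<3$. A wild episode costs $1$. Any other episode costs $0$ if the first coordinate of $z_3-u_2$ is positive, and $1$ otherwise. Given $(x_1,x_2)$, a non-wild episode has expected cost $1/2$ under $f_0$. Under $f_w$ its expected cost is
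$$1/2-\gamma\mathbf 1\{\langle w,z_2\rangle>1/2\},\qquad \gamma=\mathbb P(0<\mathcal N(0,1)<\theta)\ge\theta/3.$$
The commands $(w,0,0)$ achieve $1/2-\gamma+e^{-\Omega(n)}$ under $f_w$.

Let $q$ be the expected number of steps with $\langle w,z_h\rangle>1/2$ when the learner runs on $f_0$, averaged over $w$. The average KL divergence between its transcripts under $f_0$ and $f_w$ is $\theta^2q/2$. A fixed state of norm at most $\rho$ lies in the random halfspace with probability at most $e^{-n/8\rho^2}$.

Suppose $\theta^2q\le1/4$. By Pinsker's inequality, the average total variation is at most $1/4$. Under $f_w$, the expected fraction of episodes that are non-wild and have $\langle w,z_2\rangle>1/2$ is then at most $1/4+e^{-n/32}\le1/3$ on average. The average regret is therefore at least
$$T\big(2\theta/9-e^{-\Omega(n)}\big).\tag{B.1}$$

For part 1, take $\theta=1$. Under $f_0$, each state has norm at most $3\lambda$ except with probability $e^{-\Omega(n)}$. So $q\le1/4$ in the stated range of $T$, and (B.1) applies.

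For part 2, take $\theta=T^{-1/3}$, and let $N$ be the expected number of wild episodes under $f_0$. If $N\ge T^{2/3}/15$, the regret under $f_0$ is at least $N/2-Te^{-\Omega(n)}$. Suppose instead that $N<T^{2/3}/15$. In non-wild episodes, $z_1,z_2,z_3$ have norm at most $3$ except with probability $e^{-\Omega(n)}$. Hence $q\le3N+Te^{-\Omega(n)}$, so $\theta^2q\le1/4$ and (B.1) applies.

**Part 3.** Use a state $(z_0,z)\in\mathbb R\times\mathbb R^n$, an input $(u_0,u)$, and $B=2\sqrt n$. In the reference system, $z_0^+=u_0$. For $w\in\{\pm1\}^n$, the system $f_w$ agrees with the reference outside a set $S_w$, and has $z_0^+=u_0+1$ on $S_w$.

| Case | Reference dynamics of $z$ | $S_w$ | $H$ |
|---|---|---|---|
| (i) | $z^+=u$ | $\lVert z-w\rVert_\infty<1/2$ | $3$ |
| (ii) | $z^+=(\operatorname{sign}u,z_1,\dots,z_{n-1})$, scalar $u$ | $\langle w,z\rangle-n+\frac12>\lvert u\rvert$ | $n+2$ |
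| (iii) | $z^+=\operatorname{sign}u$, coordinatewise | $\langle w,z\rangle>n-\frac12$ | $3$ |

In (i), the scores are $\pm(z_i-w_i)-1/2$ and $0$. In (ii), they are $u$, $-u$ and $\langle w,z\rangle-n+1/2$, and the third mode shifts in a zero. The state matrices are zero in (i) and (iii), and all equal one nilpotent shift in (ii). The stated assumptions therefore hold.

The cost is $0$ if $\tau=H$ and the transition into step $H$ has $z_0^+-u_0>1/2$. Otherwise it is $1$. A policy that knows $w$ loads it into $z$ and then commands zero, at expected cost $e^{-\Omega(n)}$. On the reference system, every policy has expected cost $1-e^{-\Omega(n)}$.

On the reference system, each visited point lies in at most one $S_w$, except with probability $e^{-\Omega(n)}$. In (i) the sets are disjoint. In (ii) and (iii), $z$ is within $\ell_1$-distance $1/4$ of a point of $\{0,\pm1\}^n$, and that point must be $w$.

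Run the learner on the reference system and on $f_w$ with the same randomness. The runs agree until $S_w$ is visited. For uniform $w$, this has probability at most $THe^{-\Omega(n)}$, which proves the claim. ∎

## C Least Squares

The next lemma combines the disagreement covers of Block, Simchowitz and Tedrake [2023] with a standard exponential supermartingale [Zhang, 2006].

**Lemma C.1.** *Consider $n\le\zeta^{-1/2}$ episodes, each recording at most one pair $(x_t,f^\star(x_t)+e_t)$. Let $\mu_t$ be the sub-probability law of $x_t$ given earlier episodes. Assume that:*

- *$e_t$ is $1$-sub-Gaussian given $x_t$ and the earlier episodes;*
- *$\mu_t$ has mass at most $\Lambda s$ within distance $s$ of any hyperplane;*
- *$\|\bar x_t\|,\|e_t\|\le X=\Lambda^{O(\kappa^2)}$, except with conditional probability $\zeta$.*

*With probability at least $1-\epsilon/2$, the following holds for all $m\le n$. Every $f\in\mathcal F_k$ whose squared loss on the first $m$ episodes is at most that of $f^\star$ satisfies $\sum_{t\le m}\mu_t(\ell_f)\le\Lambda^{O(\kappa^2)}$.*

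*Proof.* The modes of $f$ are determined by at most $kK^2$ pairwise comparisons $\langle v,\bar x\rangle\ge0$ with unit vectors $v$. Round these vectors and the matrices to $\zeta$-nets, and use mode $1$ wherever no index wins all its comparisons. This gives a map $\tilde f$ in a fixed set of log-cardinality $\Lambda^{O(1)}$.

Let $S$ be the set of $x$ with $\|\bar x\|\le X$ and $|\langle\tilde v,\bar x\rangle|\le\zeta X$ for some rounded vector $\tilde v$. At all other points with $\|\bar x\|\le X$, we have $\|f-\tilde f\|\le k\zeta X$.

A vector $\tilde v$ whose linear part has norm below $1/(4X)$ contributes nothing to $S$. Any other contributes only points within distance $4\zeta X^2$ of a hyperplane. So $\mu_t(S)\le1/n$, and the number $N_S$ of records in $S$ has $\mathbb Ee^{N_S}\le e^2$. By a union bound, $N_S\le\Lambda^{O(1)}$ for all $\tilde f$, except with probability $\zeta$.

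Let $\Delta_t=\tilde f(x_t)-f^\star(x_t)$. Let $Z_t(\tilde f)=\|\Delta_t\|^2-2\langle\Delta_t,e_t\rangle$ be the excess loss, set to zero if nothing is recorded. Conditionally on $x_t$ and the past,
$$\mathbb E\,e^{-Z_t/4}\le e^{-\|\Delta_t\|^2/8}\le1-\ell_{\tilde f}(x_t)/10.$$
Thus $\exp\sum_{t\le m}\big(\mu_t(\ell_{\tilde f})/10-Z_t/4\big)$ is a supermartingale. By Ville's inequality and a union bound, except with probability $\zeta$,
$$\sum_{t\le m}\mu_t(\ell_{\tilde f})\le\tfrac52\sum_{t\le m}Z_t(\tilde f)+\Lambda^{O(1)}\qquad\text{for all }m\text{ and }\tilde f.$$

Except with probability $n\zeta$, all records obey the bound $X$. Then $|Z_t(\tilde f)-Z_t(f)|$ is at most $\Lambda^{O(\kappa^2)}$ for records in $S$, and at most $1/n$ for the others. Finally, $\sum_{t\le m}Z_t(f)\le0$ and $|\mu_t(\ell_f)-\mu_t(\ell_{\tilde f})|\le3/n$. Combining these bounds proves the lemma. ∎

Both algorithms meet the hypotheses. Their recorded covariates have laws that are mixtures of Gaussians $\mathcal N(\cdot,\sigma^2I)$. Each is reached within $\kappa$ steps from a state whose mean has norm at most $\Lambda$, so (F1) supplies $X$.

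# Part II: Supporting Proofs

## D Proof of Theorem 2

**Lemma D.1.** *Let $F:\mathbb R^p\to\mathbb R^{d_z}$, with $p\le d$, be a sum of $2k$ maps with $K$ modes and coefficient norms $\Lambda^{O(\kappa^2)}$. Put $\ell=\min\{1,\|F\|^2\}$. If $\|a\|\le\Lambda$ and $\sigma^2I\preceq\Sigma\preceq\Lambda^{O(\kappa^2)}I$, then*
$$\mathbb E_{\mathcal N(a,\sigma^2I)}\ell\lesssim\mathbb E_{\mathcal N(a,\Sigma)}\ell.$$

*Proof.* Expand $Q=\|F\|^2$ over output coordinates and pairs of summands. This gives $N=4k^2d_z$ terms. Each depends on $2K$ scores and $2K$ matrix rows, so we may take $r=4K$ and $M=\Lambda^{O(\kappa^2)}$.

Let $Y$ have law $\mathcal N(0,(\Sigma-\sigma^2I)/2)$ conditioned on $\|Y\|^2\le\operatorname{tr}\Sigma$. This event has probability at least $1/2$. Since $Q\ge0$,
$$\mathbb E\,Q(a+\sigma\xi+Y-Y')\le4\,\mathbb E_{\mathcal N(a,\Sigma)}Q.$$
Apply Theorem 5 with $D=\lceil50\operatorname{tr}\Sigma/\sigma^2+2\Lambda^4\rceil$. Then use $\ell\le Q$ on the left and (F1) on the right. ∎

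Let $\mathbf C_i=\mathbf G_i\cdots\mathbf G_1$, with $\mathbf C_0=I$. The growth bound on $f^\star$ gives $\|\mathbf G_i\|\le kR$, so $\Lambda^{-2\kappa}I\preceq\mathbf C_i\mathbf C_i^\top\preceq\Lambda^{2\kappa}I$. Let $\Sigma$ be block diagonal, with block $i\in\{0,\dots,\kappa\}$ equal to $L_{\kappa+1-i}^2\mathbf C_i\mathbf C_i^\top$. Then $I\preceq\Sigma\preceq\Lambda^{O(\kappa^2)}I$. Let $\mu$ be the law of $x_{\kappa+1}$ in Algorithm 1.

**Lemma D.2.** *If $\|a\|\le\Lambda$ and $0\le\psi\le1$, then $\mathbb E_{\mathcal N(a,\Sigma)}\psi\lesssim\mathbb E_\mu\psi$.*

*Proof.* Let $e$ collect the process noise. By induction using Assumption 2, $z_h^i$ depends on the inputs only through $u_1,\dots,u_{h-i}$, and it depends on $u_{h-i}$ only through the term $\mathbf C_iu_{h-i}$. So the blocks of $x_{\kappa+1}$ can be listed as
$$b_h=\mathbf C_{\kappa+1-h}u_h+m_h(u_{<h},e),\qquad h=1,\dots,\kappa+1.$$

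Put $L_0=1$. Except with probability $\zeta$, all noise vectors and all inputs before step $h$ have norm at most $\Lambda^3L_{h-1}$. On this event, running the system with $u_h$ and all later inputs set to zero shows that $\|m_h\|\le\Lambda^{\kappa+3}L_{h-1}$. Let $a^h$ be the matching block of $a$. In the covariance of that block, the Mahalanobis distance from $m_h$ to $a^h$ is at most
$$2\Lambda^{2\kappa+3}L_{h-1}/L_h\le\Lambda^{-3}.$$

Set $\psi_{\kappa+1}=\psi$ and $\psi_{h-1}(b_{<h})=\mathbb E_{u_h}\psi_h(b_{<h},\,a^h+\mathbf C_{\kappa+1-h}u_h)$. Applying (F2) conditionally on $(u_{<h},e)$ gives
$$\mathbb E\psi_{h-1}(b_{<h})\le2\,\mathbb E\psi_h(b_{\le h})+2\zeta.$$
Iterate this inequality, and note that $\psi_0=\mathbb E_{\mathcal N(a,\Sigma)}\psi$. ∎

*Proof of Theorem 2.* Write $\ell=\ell_{\hat f}$, and split $\Sigma$ into its state and input parts $\Sigma_z$ and $\Sigma_u$. Fix $\pi\in\Pi$, and condition on a history $x_{<h}$ inside the workspace. Then $z_h\sim\mathcal N(y,\sigma^2I)$ with $\|y\|\le\Lambda$.

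The command may depend on $z_h$, so we treat the input first. For $\|z\|,\|a\|\le B$, Lemma D.1 in the variable $u$ and then (F2) give
$$\mathbb E_{u\sim\mathcal N(a,\sigma^2I)}\ell(z,u)\lesssim\mathbb E_{u\sim\mathcal N(0,\Sigma_u)}\ell(z,u).$$
The right side no longer involves the command.

Next apply Lemma D.1 in the variable $z$, for each $u$ with $\|u\|\le\Lambda^3L_{\kappa+1}$. The remaining values of $u$ have probability at most $\zeta$. Together with Lemma D.2, this gives
$$\mathbb E[\ell(x_h);\,h<\tau\mid x_{<h}]\lesssim\mathbb E_{\mathcal N((y,0),\Sigma)}\ell\lesssim\mathbb E_\mu\ell.$$

The bound is uniform in the policy and the history. By (F3) and Lemma C.1, $\mathrm{Err}(\hat f)^2\lesssim1/n$ with probability at least $1-\epsilon/2$. The stated $n$ makes $\mathrm{Err}(\hat f)\le\epsilon/2$ on this event. ∎

## E Proof of Theorem 3

Fix $\ell=\ell_{f'}$ for some $f'\in\mathcal F_1$, and fix a system $f\in\mathcal F'$. For $j\le\kappa$ and $s\in[K]^j$, start $f$ at $z_0\sim\mathcal N(y,\sigma^2I)$ and apply independent $\mathcal N(0,L^2I)$ inputs. Define
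$$V_{f,s}(y)=\mathbb E\big[\ell(x_j);\ \text{the modes at steps }0,\dots,j-1\text{ are }s\big].$$

**Lemma E.1.** *Suppose instead that each input, given the past, has law $\mathcal N(a,\sigma^2I)$ with $\|a\|\le B$ or law $\mathcal N(0,L^2I)$. Then the same expectation is at most $\Lambda^{O(\kappa^2K)}V_{f,s}(y)$.*

*Proof.* Put $\psi_i=\min\{1,(f'-f^\star)_i^2\}$. Since $\ell\le\sum_i\psi_i\le d\,\ell$, it suffices to prove the claim for each $\psi_i$. This function depends on at most $4K$ linear forms.

Let $U_l(x)$ be the expectation of $\psi_i(x_j)$ on the event that the modes from step $l$ on follow $s$, given $x_l=x$ and wide inputs thereafter. On that event the dynamics are affine with fixed matrices, and each mode indicator involves $K$ linear forms. Hence $U_l$ depends on at most $r=(\kappa+4)K$ linear forms of $x$.

On a subspace of dimension at most $r$, the density ratio of $\mathcal N(a,\sigma^2I)$ to $\mathcal N(0,L^2I)$ is at most
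$$(L/\sigma)^r\exp\Big(\frac{B^2}{2(L^2-\sigma^2)}\Big)\le2(L/\sigma)^r.$$
Since $U_l\ge0$, we may replace the inputs by wide ones, from last to first. This loses the displayed factor at most $\kappa+1$ times. ∎

**Lemma E.2.** *If $s\in[K]^\kappa$ and $y,y'$ lie in the same $s$-cell of $f$, then $V_{f,s}(y)\le2V_{f,s}(y')+\zeta$.*

*Proof.* Consider the affine system in which the sequence $s$ is imposed. Its trajectory $X=(x_0,\dots,x_\kappa)$ is Gaussian, with a covariance that does not depend on $y$. The noise and inputs are recovered from $X$ by an invertible affine map whose linear part has norm at most $1+R$. Therefore
$$\operatorname{Cov}X\succeq\sigma^2(1+R)^{-2}I\succeq\Lambda^{-2}I.$$
Moreover, $V_{f,s}(y)$ is the expectation of a fixed $[0,1]$-valued function of
$$PX=(Wx_0,\dots,Wx_{\kappa-1},x_\kappa),$$
and $P$ has orthonormal rows.

Put $\delta_0=y-y'$. The difference between the two means of $X$ is $X^{\rm st}-X^{\rm in}$. Here $X^{\rm st}=(\delta_l,v_l)_{l\le\kappa}$ is the steered trajectory that defines $\Phi_s$, with $\delta_\kappa=0$ and $v_\kappa=0$. The vector $X^{\rm in}$ is the linear response to the inputs $v$ from a zero initial state.

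We have $PX^{\rm st}=(\Phi_s\delta_0,0)$. Since $y$ and $y'$ share a cell, its norm is at most $\Lambda^{-5}$, so its Mahalanobis norm is at most $\Lambda^{-4}$. The Mahalanobis norm of $X^{\rm in}$ is $\|v\|/L\le2\Lambda^{-4}$, and applying $P$ cannot increase it. The claim follows from (F2). ∎

*Proof of Theorem 3.* For a target $\iota=(h,s,\mathcal C)$ of $f$, define
$$v_f(\iota)=\inf_{y\in\mathcal C}V_{f,s}(y),\qquad S_f(\pi)=\sum_\iota p^\pi_f(\iota)\,v_f(\iota),$$
with $v_f(\iota)=0$ for empty cells. Let $q_f(\pi,h)$ be the expectation of $\ell$ at the covariate recorded by $\pi[h]$ in system $f$, counting abandoned probes as zero. Conditioning on $y_{h'}$ gives
$$S_f(\pi)\le\sum_hq_f(\pi,h).\tag{E.1}$$
The same conditioning, with Lemmas E.1 and E.2, gives for all $l\le h$
$$\mathbb E_f^\pi[\ell(x_l);\,l<\tau]\lesssim S_f(\pi),\qquad \mathbb E_f^{\pi[h]}[\ell(x_l);\,\text{step }l\text{ is reached}]\lesssim S_f(\pi).\tag{E.2}$$
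For the second bound, note that $l'\le h'$. The probe therefore agrees with $\pi$ before step $l'$, and it reaches step $l$ only if $l'\le\tau$.

**Covering the fitted model.** Fix a round $m$ and take $\ell=\ell_{f_m}$. The list $\Psi_m$ contains a maximizer of each $p^\pi_{f_m}(\iota)$. By (F3), (E.2) and (E.1), all applied in the system $f_m$,
$$\mathrm{Err}(f_m)^2\lesssim\sup_{\pi\in\Pi}S_{f_m}(\pi)\le\sum_{\pi\in\Psi_m}S_{f_m}(\pi)\le\sum_{\pi\in\Psi_m}\sum_hq_{f_m}(\pi,h).$$

**Passing to the true system.** For laws $P,P'$ and $0\le\psi\le1$,
$$\mathbb E_{P}\psi\le2\,\mathbb E_{P'}\psi+2\int\big(\sqrt{dP}-\sqrt{dP'}\big)^2\le2\,\mathbb E_{P'}\psi+2\,\mathrm{KL}(P'\|P).$$
Apply this with $P$ and $P'$ the laws of a probe under $f_m$ and $f^\star$. By the chain rule and (F1), the KL term is $\lesssim$ the sum over $l<h$ of the probe expectations in (E.2) for $f^\star$. Hence $q_{f_m}(\pi,h)\lesssim S_{f^\star}(\pi)$.

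From now on, $\iota$ ranges over the targets of $f^\star$. Write $v_m(\iota)$ for $v_{f^\star}(\iota)$ computed with $\ell_{f_m}$, and put $w_m(\iota)=\sum_{\pi\in\Psi_m}p^\pi_{f^\star}(\iota)$. We have shown that
$$\mathrm{Err}(f_m)^2\lesssim\sum_\iota w_m(\iota)\,v_m(\iota).\tag{E.3}$$

**Counting.** Let $N=\Lambda^{O(\kappa^2K)}$ bound the number of targets of any model, so that $w_m(\iota)\le N$. Put $W_m=\sum_{j\le m}w_j$. By Lemma C.1 and (E.1), with probability at least $1-\epsilon/2$,
$$\sum_\iota W_{m-1}(\iota)\,v_m(\iota)\le\beta=\Lambda^{O(\kappa^2)}\qquad\text{for all }m.$$
Since $v_m\le1$, it follows that $v_m(\iota)\le(\beta+N)/(N+W_{m-1}(\iota))$. Using $t\le2\log(1+t)$ on $[0,1]$ and telescoping,
$$\sum_{m\le n}w_m(\iota)\,v_m(\iota)\le2(\beta+N)\log(1+n).$$
Summing over $\iota$ in (E.3) gives $\frac1n\sum_m\mathrm{Err}(f_m)^2\lesssim1/n$. Take $n=\lceil\Lambda^{C\kappa^2K}\epsilon^{-2}\rceil$ and apply Jensen's inequality. The algorithm uses at most $nNH\le\zeta^{-1/2}$ episodes, as Lemma C.1 requires. ∎

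## F Proof of Theorem 4

Let $\eta=(\epsilon/\Lambda)^{C_1}$ for a large absolute constant $C_1$. Run Algorithm 1 with $\eta$ in place of $\sigma$ in its tuning, and draw the *commands* from $\mathcal N(0,L_h^2I)$.

Under open-loop commands, each $x_h$ is conditionally $\sigma/\sqrt2$-directionally smooth, in both the true and the simulated system. To see this, note that a unit vector has a state part or an input part of norm at least $1/\sqrt2$, and condition on the other noise. Lemma C.1 therefore applies.

Lemma D.2 also applies, by including the bounded $\xi_h$ among the noise variables on which it conditions. Lemma D.1 does not involve the system noise. Put $F=\hat f-f^\star$ and $\ell=\ell_{\hat f}$. After $(\Lambda/\epsilon)^{O(\kappa^2K)}$ episodes, the three lemmas give, with probability at least $1-\epsilon$,
$$\mathbb E_{\mathcal N(a,\eta^2I)}\ell\le\eta\qquad\text{for all }\|a\|\le B+1.\tag{F.1}$$

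In what follows, $\Lambda$ has its original value. Fix a command sequence, and let $g$ be an independent standard Gaussian. The map $F$ has at most $2kK^2$ switching hyperplanes. By directional smoothness, some such hyperplane separates $\hat x_h$ from $\hat x_h+\eta g$ with probability at most $\Lambda^{O(1)}\eta$. Otherwise the two values of $\ell$ differ by at most $4kR\eta\|g\|$. Hence (F.1) gives
$$\mathbb E[\ell(\hat x_h);\ \|\hat x_h\|\le B+1]\le\Lambda^{O(1)}\eta.$$

By Markov's inequality and directional smoothness, both of the following hold for all $h$, except with probability $\Lambda^{O(1)}\eta^{1/3}$:

- if $\|\hat x_h\|\le B+1$, then $\|F(\hat x_h)\|\le\eta^{1/3}$;
- $x_h$ is farther than $H\eta^{1/3}$ from every switching hyperplane of $f^\star$.

On this event, suppose that $h<\tau$ and $\|x_h-\hat x_h\|\le(h-1)\eta^{1/3}$. Then $\|\hat x_h\|\le B+1$, and $x_h$ and $\hat x_h$ lie in the same affine piece of $f^\star$. Their inputs agree, so non-expansiveness gives
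$$\|x_{h+1}-\hat x_{h+1}\|\le\|f^\star(x_h)-f^\star(\hat x_h)\|+\|F(\hat x_h)\|\le h\eta^{1/3}.$$
Induction from $x_1=\hat x_1$, with $C_1$ large, proves the first claim.

For a Lipschitz cost, every plan in the given set therefore has true and simulated expected costs within $O(\epsilon)$ of each other. Planning over that set in $\hat f$ gives expected regret $(\Lambda/\epsilon)^p+O(\epsilon T)$, where $p=O(\kappa^2K)$. Take $\epsilon=\Lambda T^{-1/(p+1)}$. If this value exceeds $1$, the claimed bound is trivial. ∎
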